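# The roots of the permanent polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCullagh and Møller conjectured that the roots of the α-permanent of a real positive semidefinite matrix, as a polynomial in α, have real part less than 1/2. Brändén's work shows that no constant bound is possible. We find the correct bound: over positive semidefinite matrices of order $n$ with positive diagonal, real or complex, the largest real part of a root is $(1/8+o(1))n$. The constant is attained by the matrix with all correlations equal to 1/4. More generally, the roots divided by $n$ approach every point of an explicit cardioid, and in the open right half-plane they have no other limit points.

*Keywords:* Cardioid; permanental process; saddle point; weighted permanent; Wishart integral; zero-free region

2020 Mathematics Subject Classification: Primary 15A15; Secondary 30C15, 60G55

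## 1. Introduction

The density and the product densities of a permanental point process are expressed through the polynomial
$$\operatorname{per}_\alpha(A)=\sum_\pi \alpha^{\#\pi}A_{1\pi(1)}\cdots A_{n\pi(n)},$$
where $\pi$ runs over the permutations of $\{1,\dots,n\}$ and $\#\pi$ counts cycles [8], [12], [13]. Existence of the process depends on the sign of this polynomial, and hence on where its roots lie. On numerical evidence, McCullagh and Møller [8, Section 2.5] conjectured that all complex roots satisfy $\operatorname{Re}\alpha<\frac12$ when $A$ is real and positive semidefinite.

Later work has concerned real $\alpha$. Shirai [11] and Frenkel [5] proved nonnegativity for $\alpha\ge n-1$. Brändén [2] showed that, whenever $\alpha>0$ and $2\alpha$ is not an integer, some real positive semidefinite matrix has a negative α-permanent. This disproves the conjecture. His argument does not bound the order of the matrix, however, and the matrix must have negative entries. We know of no published estimate for the growth in $n$ of the largest real part of a complex root.

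Here we determine that growth, with its constant. The extremal matrices have positive entries, so their α-permanents are positive for every $\alpha>0$.

### 1.1. The cardioid

Let $\mathcal Z_n$ be the set of all roots of $\operatorname{per}_\alpha(A)$, as $A$ ranges over the Hermitian positive semidefinite matrices of order $n$ with positive diagonal. (A zero on the diagonal makes the polynomial vanish identically.) Put
$$\mathcal K=\{re^{i\theta}:0\le r\le\sin^2(\theta/2)\}.$$
Theorem 1 shows that $\mathcal Z_n/n$ approaches every point of $\mathcal K$. Theorem 2, the main result, shows that every limit point with positive real part belongs to $\mathcal K$. Together they give
$$\max\{\operatorname{Re}\alpha:\alpha\in\mathcal Z_n\}=(\tfrac18+o(1))\,n.$$
In the closed left half-plane our only upper bound is $|\alpha|<2n$.

### 1.2. Permanents

For Hermitian $A$ the polynomial has real coefficients. Its roots are unchanged by a positive diagonal rescaling of $A$, so we may assume when convenient that $A$ is a *correlation matrix*, i.e. positive semidefinite with unit diagonal. We write $\|X\|$ for the operator norm, $\operatorname{Re}X=(X+X^*)/2$, and $\operatorname{Im}X=(X-X^*)/2i$.

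Two classical formulae are needed. With $Z=\operatorname{diag}(z_1,\dots,z_n)$, Vere-Jones's expansion [13] gives
$$\operatorname{per}_\alpha(A)=[z_1\cdots z_n]\det(I-ZA)^{-\alpha},\tag{1}$$
the brackets denoting a Taylor coefficient. For $\operatorname{Re}\alpha>d-1$ and small complex $d\times d$ matrices $\Theta$, the Wishart integral [4, Chapter VII], continued analytically, is
$$\int_{X>0}e^{\alpha\operatorname{tr}(X\Theta)}e^{-\alpha\operatorname{tr}X}(\det X)^{\alpha-d}\,dX=c_d(\alpha)\det(I-\Theta)^{-\alpha}.\tag{2}$$
The integral is over Hermitian positive definite matrices, and $c_d(\alpha)\ne0$ is a constant multiple of $\alpha^{-d\alpha}\prod_{j=0}^{d-1}\Gamma(\alpha-j)$.

### 1.3. Outline

Section 2 constructs the examples. Section 3 writes the α-permanent, for $\alpha$ of order $n$ with real part of order $n$, as an integral whose dimension does not grow with $n$. Section 4 gives a criterion under which one saddle point governs such an integral. Section 5 verifies the criterion outside the cardioid, with constants independent of the dimension. Section 6 deduces the main result.

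## 2. The equicorrelated case

Let $J_n$ be the matrix of ones and $M>0$. For $p_n=\operatorname{per}_\alpha(J_n+MI_n)$, the exponential formula gives
$$\sum_{n\ge0}p_n\frac{t^n}{n!}=e^{M\alpha t}(1-t)^{-\alpha}.\tag{3}$$
Thus $p_n=(-1)^nn!\,L_n^{(-\alpha-n)}(M\alpha)$. Laguerre polynomials with a large negative real parameter are studied in [7]. Here the parameter and the argument are complex and vary together, and we argue directly. The first step is the half-plane argument familiar from the parabola theorem of Saff and Varga [10].

**Theorem 1.** (i) *For each real $s\neq0$, the polynomials $\operatorname{per}_\alpha(J_n+s^2I_n)$ have roots $\alpha_n$ with $\alpha_n/n\to(s+i)^{-2}$.*

(ii) *For $\varepsilon>0$ and all large $n$, every point of $n\mathcal K$ is within $\varepsilon n$ of a root of $\operatorname{per}_\alpha(A)$ for some real positive definite $A$ of order $n$ with nonnegative entries.*

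*Proof.* Let $\Pi=\{b:|b|-\operatorname{Re}b<2\}$. This open convex set contains $0$ and has boundary $\{(s+i)^2:s\in\mathbb R\}$. A nonzero $a$ lies outside $\mathcal K$ exactly when $1/a\in\Pi$.

Put $M=s^2$, and define $q_n$ by (3) with $(1-t)^{-\alpha-1}$ in place of $(1-t)^{-\alpha}$. Then
$$p_{k+1}=\alpha(Mp_k+q_k),\qquad q_{k+1}=p_{k+1}+(k+1)q_k.$$
For $\alpha=n/b$, the ratios $x_k=q_k/p_k$ therefore satisfy
$$x_0=1,\qquad x_{k+1}=1+\frac{(k+1)b}{n}\,\frac{x_k}{x_k+M},\qquad F_n(b):=\frac{p_n}{\alpha^n}=\prod_{k=0}^{n-1}(x_k+M).$$
If $\operatorname{Re}x>0$, then $|x/(x+M)-\frac12|<\frac12$, so
$$\operatorname{Re}\frac{\beta x}{x+M}\ge\frac{\operatorname{Re}\beta-|\beta|}{2}>-1,\qquad\beta\in\Pi.$$
By induction, for $b\in\Pi$ and $k\le n$, the ratios are defined, $\operatorname{Re}x_k>0$, and $|x_k|\le1+|b|$. The functions $G_n=n^{-1}\sum_{k<n}\log(x_k+M)$ are thus holomorphic and locally uniformly bounded on $\Pi$.

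For $0\le\beta\le1$, the map $x\mapsto1+\beta x/(x+M)$ contracts $[1,\infty)$ by a factor of at most $\frac14$. Its fixed point $x(\beta)$ is smooth in $\beta$ and solves
$$x^2+(M-1-\beta)x-M=0.\tag{4}$$
Hence $x_k=x(kb/n)+O(1/n)$ for $0<b<1$. By Vitali's theorem, $G_n$ converges on $\Pi$ to a holomorphic $G$ with $(bG(b))'=\log(x(b)+M)$ on $(0,1)$.

Let $b_0=(s+i)^2$. Suppose that, along a subsequence, the polynomials $F_n$ have no zero in a disc $D$ centred at $b_0$. Then $G_n$ extends to $\Pi\cup D$ as a branch of $n^{-1}\log F_n$. Since $|F_n(b)|\le(1+M)^n(1+|b|)^n$, the real parts of the $G_n$ are uniformly bounded above on $D$. The convergence therefore extends to $D$.

It follows that $\exp((bG)')-M$ is a holomorphic solution of (4), with $\beta=b$, near $b_0$. The discriminant $(b-b_0)(b-\bar b_0)$ is then the square of a holomorphic function, which is impossible at a simple zero. This proves (i).

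For (ii), take the direct sum of $J_k+s^2I_k$ and $I_{n-k}$, where $k=\lfloor tn\rfloor$ and $0<t\le1$. The second summand multiplies the polynomial by $\alpha^{n-k}$, so there are roots with $\alpha_n/n\to t(s+i)^{-2}$. These points are dense in the compact set $\mathcal K$. ∎

The choice $s=-\sqrt3$ gives $\alpha_n/n\to(1+i\sqrt3)/8$. The matrix $J_n+3I_n$ is obtained by evaluating the continuous stationary covariance function $1+3\max(0,1-|x-x'|)$ at the points $1,\dots,n$.

## 3. Reduction to bounded dimension

Throughout this section $A$ is a correlation matrix of order $n$.

### 3.1. A bound on the modulus

**Lemma 1.** *If $|\alpha|\ge2n$, then $\operatorname{per}_\alpha(A)\ne0$.*

*Proof.* Write $A_{ij}=v_i^*v_j$ with unit vectors $v_i$, and let $P_S$ be the α-permanent of the principal submatrix on $S$. Border that submatrix by a row $(u^*v_j)$, a column $(v_i^*v)$, and a corner entry $u^*v$, and call the resulting α-permanent $P_S(u,v)$. Sorting permutations by the preimage of the new index gives
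$$P_S(u,v)=\alpha\,u^*v\,P_S+\sum_{i\in S}P_{S\setminus i}(u,v_i)\,v_i^*v.$$
When $P_S\neq0$, define $Y_S$ by $P_S(u,v)=\alpha P_S\,u^*Y_Sv$. Then $Y_\emptyset=I$ and
$$P_S=\alpha P_{S\setminus i}\,v_i^*Y_{S\setminus i}v_i,\qquad Y_S=I+\frac1\alpha\sum_{i\in S}\frac{Y_{S\setminus i}v_iv_i^*}{v_i^*Y_{S\setminus i}v_i}.$$
Suppose that $\|Y-I\|\le2^{-1/2}$ and $|v|=1$. Then $v$ is within $2^{-1/2}$ of the complex line through $Yv$, so $|v^*Yv|\ge2^{-1/2}|Yv|>0$. Induction on $|S|$ now gives $P_S\ne0$ and $\|Y_S-I\|\le\sqrt2\,n/|\alpha|\le2^{-1/2}$. ∎

### 3.2. The large eigenvalues

Fix $0<\delta<1$ and put $d=\lceil\delta^{-2}\rceil$. At most $d$ eigenvalues of $A$ exceed $\delta^2n$. Separating these from the rest, we obtain
$$A_{ij}=h_i^*h_j+B_{ij},\qquad h_i\in\mathbb C^d,\qquad 0\le B\le\delta^2nI.$$
Since $\sum_j|B_{ij}|^2=(B^2)_{ii}\le\delta^2nB_{ii}\le\delta^2n$, we have
$$\sum_j|B_{ij}|\le\delta n.\tag{5}$$

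For a complex $d\times d$ matrix $X$ and a set $\gamma$ of $k\ge1$ indices, define
$$c_\gamma(X)=\sum B_{i_1i_2}\cdots B_{i_{k-1}i_k}\Big(\frac{B_{i_ki_1}}{k}+h_{i_k}^*Xh_{i_1}\Big),$$
the sum being over all orderings $(i_1,\dots,i_k)$ of $\gamma$. In particular $c_{\{i\}}(X)=w(h_i,X)$, where
$$w(h,X)=1-|h|^2+h^*Xh.$$
Summing over the partitions $\mathcal P$ of $\{1,\dots,n\}$, put
$$Q(X)=\sum_{\mathcal P}\prod_{\gamma\in\mathcal P}\alpha^{1-|\gamma|}c_\gamma(X).$$

**Lemma 2.** *For $\operatorname{Re}\alpha>d-1$,*
$$\operatorname{per}_\alpha(A)=\frac{\alpha^n}{c_d(\alpha)}\int_{X>0}Q(X)\,e^{-\alpha\operatorname{tr}X}(\det X)^{\alpha-d}\,dX.$$

*Proof.* Let $\mathbf h$ be the matrix with columns $h_i$, and put $\Theta=\mathbf h(I-ZB)^{-1}Z\mathbf h^*$. Then $\det(I-ZA)=\det(I-ZB)\det(I-\Theta)$. Apply (2) to the second factor, and note that
$$\det(I-ZB)^{-\alpha}e^{\alpha\operatorname{tr}(X\Theta)}=\exp\Big(\alpha\sum_{k\ge1}\operatorname{tr}\Big[\frac{(ZB)^k}{k}+(ZB)^{k-1}Z\,\mathbf h^*X\mathbf h\Big]\Big).$$
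The coefficient of $\prod_{i\in\gamma}z_i$ in the exponent is $\alpha c_\gamma(X)$. The coefficient of $z_1\cdots z_n$ in the exponential is therefore $\alpha^nQ(X)$, and (1) gives the result. ∎

### 3.3. The small eigenvalues

The blocks of size at least two form a dilute polymer gas, which we control by Dobrushin's induction [3]. Koehler and Leung [6] use a polymer expansion for α-determinants of random matrices, where they study zeros in a spectral variable.

**Lemma 3.** (i) *For all $X$ and $\alpha\neq0$,*
$$|Q(X)|\le\big(2e\max(1,n/|\alpha|)(1+\|X\|)\big)^n.$$

(ii) *Let $\Lambda\ge\max(1,n/|\alpha|)$ and $32\Lambda^4\delta\le1$. On any open set where $\|X\|\le\Lambda$ and $|w(h_i,X)|\ge1/\Lambda$ for all $i$,*
$$Q(X)=e^{nR(X)}\prod_{i=1}^nw(h_i,X),$$
*where $R$ is holomorphic and $|R|\le32\Lambda^4\delta$.*

*Proof.* We have $|c_\gamma|\le|\gamma|!\,(1+\|X\|)$. Moreover,
$$\sum_{\mathcal P}\prod_{\gamma\in\mathcal P}|\gamma|!\,n^{1-|\gamma|}=n!\,[t^n]\exp\frac{t}{1-t/n}\le(2e)^n,$$
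as is seen by evaluating the series at $t=n/2$. This gives (i).

For $|\gamma|\ge2$ put $\zeta_\gamma=\alpha^{1-|\gamma|}c_\gamma/\prod_{i\in\gamma}w(h_i,X)$. An index $i$ can occupy $k$ positions in an ordering of length $k$. Summing over the other indices by (5), starting at the two ends, gives
$$\sum_{\gamma\ni i,\ |\gamma|=k}|\zeta_\gamma|\le2k\Lambda^2(\Lambda^2\delta)^{k-1}.$$
Let $\Xi(S)$ be the sum of $\prod\zeta_\gamma$ over all families, including the empty one, of disjoint subsets of $S$ of size at least two. For $i\in S$,
$$\frac{\Xi(S)}{\Xi(S\setminus i)}=1+\sum_{i\in\gamma\subseteq S,\ |\gamma|\ge2}\zeta_\gamma\frac{\Xi(S\setminus\gamma)}{\Xi(S\setminus i)}.$$
Assume that, for all smaller sets, the ratio on the left is within $\frac12$ of $1$. Then the ratio on the right has modulus at most $2^{|\gamma|-1}$, and the sum has modulus at most
$$2\Lambda^2\sum_{k\ge2}k(2\Lambda^2\delta)^{k-1}\le16\Lambda^4\delta\le\tfrac12.$$
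This closes the induction. Finally, $Q/\prod_iw(h_i,X)=\Xi(\{1,\dots,n\})$ is a product of $n$ such ratios. Take $R$ to be the mean of their principal logarithms. ∎

## 4. A saddle-point lemma

The next lemma adapts the Morse-theoretic form of the saddle-point method (see, e.g. [9]) to a convex set. It spares us the construction of an explicit contour.

**Lemma 4.** *Let $W\subset\mathbb C^N$ be compact and convex, and let $\Gamma\subset W$ be an oriented convex body in a real $N$-dimensional subspace. Let $f$ be holomorphic near $W$, and write $g=\operatorname{Re}f$ and $W_\ell=\{z\in W:g(z)<\ell\}$. Suppose that, for some real $\ell$:*

(a) *$f$ has exactly one critical point $z_0$ in $W$, which is interior and nondegenerate, and $g(z_0)\ne\ell$;*

(b) *for each $z\in\partial W$ with $g(z)\ge\ell$, there is $y\in W$ with $dg_z(y-z)<0$;*

(c) *$\partial\Gamma\subset W_\ell$, and the class of $\Gamma$ in $H_N(W,W_\ell)$ is nonzero.*

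*Then $g(z_0)>\ell$. If $f_n\to f$ uniformly near $W$, with $f_n$ holomorphic, then*
$$\frac1n\log\Big|\int_\Gamma e^{nf_n}\,dz_1\wedge\dots\wedge dz_N\Big|\to g(z_0).$$

*Proof.* Put $g_0=g(z_0)$. Near $z_0$ choose holomorphic coordinates $\zeta=p+iq$ with $f=f(z_0)-\sum\zeta_j^2$, so that $g=g_0-|p|^2+|q|^2$.

The conclusion of (b) also holds at noncritical interior points. Patch together the corresponding local fields $z\mapsto y-z$ and the zero field on $\{g<\ell\}$ by a partition of unity. If $g_0>\ell$, use the field $(\dot p,\dot q)=(p,-q)$ near $z_0$. The resulting smooth field $v$ satisfies $z+v(z)\in W$ and $dg(v)\le0$ on $W$, with strict inequality outside $W_\ell\cup\{z_0\}$. Its forward flow preserves $W$, by convexity.

If $g_0<\ell$, compactness shows that the flow carries $W$ into $W_\ell$ in bounded time. This contradicts (c), so $g_0>\ell$.

For small $r>0$ put $\Omega=\{|p|<2r,\ |q|<r\}$ and $\ell'=g_0-2r^2>\ell$. The flow carries $W_{\ell'}$ into $W_\ell$ in bounded time, so $\Gamma$ remains nonzero in $H_N(W,W_{\ell'})$. A trajectory can leave $\Omega$ only through $|p|=2r$, where $g<\ell'$. Hence $\Omega\cup W_{\ell'}$ is forward invariant, and the flow carries $W$ into it in bounded time. By excision,
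$$H_N(\Omega\cup W_{\ell'},W_{\ell'})=H_N(\Omega,\Omega\cap W_{\ell'})\cong\mathbb Z,$$
generated by the disc $\Delta=\{q=0,\ |p|\le3r/2\}$. Thus $\Gamma$ is homologous, modulo $W_{\ell'}$, to $j\Delta$ for an integer $j\ne0$. The chains involved are independent of $n$ and can be smoothed in a neighbourhood of $W$. Since the integrand is a closed form, Stokes's theorem gives
$$\int_\Gamma=j\int_\Delta+O(e^{n(g_0-r^2)}).$$

For large $n$, the function $f_n$ has a critical point $\zeta_n\to0$. Replacing $\Delta$ by $\zeta_n+\Delta$ introduces an error of the same order. On the translated disc, $f_n(\zeta_n+p)=f_n(\zeta_n)-(1+o(1))|p|^2$ uniformly. The integral over it is therefore
$$e^{nf_n(\zeta_n)}(\pi/n)^{N/2}(J+o(1)),$$
where $J\ne0$ is the Jacobian of the coordinates at $z_0$. Since $\operatorname{Re}f_n(\zeta_n)\to g_0$, the result follows. ∎

## 5. The phase function

### 5.1. Conditions

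Fix $a=|a|e^{i\theta}\notin\mathcal K$ with $0\le\theta<\pi/2$, and put
$$b=1/a,\qquad\kappa=|b|\sin^2(\theta/2)<1,\qquad\tau=-ie^{-i\theta}.$$
The letters $c$ and $C$ denote positive constants depending only on $a$. In particular, they do not depend on the dimension $d$.

The angle $\varphi(t)=-\arg(1+\tau t)$ increases from $\theta-\pi/2$ to $\theta+\pi/2$ as $t$ runs over $\mathbb R$, and $\varphi(0)=0$. We can therefore fix $t_-<0<t_+$ such that $\varphi(t_+)<\pi/2$ and
$$\kappa_1:=\min\{\sin^2\varphi(t_+),\ \sin^2\varphi(t_-)+\sin^2\theta\}>\kappa.\tag{6}$$
Note that $\kappa_1<1$.

Every complex $d\times d$ matrix is uniquely of the form $X=H+\tau T$ with $H$ and $T$ Hermitian. For $0<m<1$, define the compact convex sets
$$\Gamma=\{H:mI\le H\le m^{-1}I\},\qquad W=\{H+\tau T:H\in\Gamma,\ t_-H\le T\le t_+H\}.$$
Let $U$ be the open neighbourhood of $W$ of radius $\rho=\frac12m\cos\theta$ in operator norm. For $|h|\le1$ and $w=w(h,X)$, we have
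$$\operatorname{Re}(e^{i\theta}X)=H\cos\theta,\qquad\operatorname{Re}(e^{i\theta}w)=(1-|h|^2+h^*Hh)\cos\theta.\tag{7}$$
Thus $X$ is invertible and $|w|\ge\rho$ on the convex set $U$. We take the holomorphic branches of $\log\det X$ and $\log w$ that are real on $\Gamma$, and put
$$\omega(X)=\operatorname{tr}X-d-\log\det X.$$

Let $\mu$ be any probability measure on the closed unit ball of $\mathbb C^d$. Let $R$ be holomorphic on $U$ with $|R|\le\eta<1$. For $0\le u\le1$ define
$$\Phi_u(X)=-a\,\omega(X)+u\int\log w(h,X)\,\mu(dh)+uR(X).$$
The derivative of $\Phi_u$ in the direction $E$ is $\operatorname{tr}(ED_u)+u\,dR(E)$, where
$$D_u=a\Big(X^{-1}-I+ub\int\frac{hh^*}{w}\,d\mu\Big).$$
On $W$, Cauchy's estimate gives
$$|dR(E)|\le\eta\|E\|/\rho.\tag{8}$$

For $X\in W$, let $t_1,\dots,t_d\in[t_-,t_+]$ be the eigenvalues of $H^{-1/2}TH^{-1/2}$. Put $x_j=1+\tau t_j$ and $\varphi_j=\varphi(t_j)$. Diagonalization gives a basis $(y_j)$, with dual basis $(\tilde y_j)$, such that
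$$H=\sum y_jy_j^*,\qquad X=\sum x_jy_jy_j^*,\qquad X^{-1}=\sum x_j^{-1}\tilde y_j\tilde y_j^*.\tag{9}$$
Consequently,
$$\sigma(X):=-\operatorname{tr}(\operatorname{Im}X\,\operatorname{Im}X^{-1})=\sum_j\sin^2\varphi_j.$$
The point $X$ lies on $\partial W$ exactly when $H\in\partial\Gamma$ or some $t_j$ equals $t_\pm$.

### 5.2. Directions of descent

The cardioid enters through the following lemma.

**Lemma 5.** *Let $X\in W$. If $\sigma(X)\ge\kappa_1$, or if some $t_j$ equals $t_\pm$, there is $Y\in W$ such that*
$$\operatorname{Re}\operatorname{tr}((Y-X)D_u)\le-c,\qquad0\le u\le1.$$

*Proof.* Since $a\tau=-i|a|$, for Hermitian $E$ we have
$$\operatorname{Re}\operatorname{tr}(\tau ED_u)=|a|\Big(\operatorname{tr}(E\operatorname{Im}X^{-1})+u\int h^*Eh\,\operatorname{Im}\frac bw\,d\mu\Big).\tag{10}$$
Write $w=|w|e^{-i\chi}$.

Suppose first that $\sigma(X)\ge\kappa_1$. Take $Y=H$, so that $Y-X=\tau E$ with $E=\operatorname{Im}X/\cos\theta$. Now $h^*(\operatorname{Im}X)h=\operatorname{Im}w$, and
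$$\operatorname{Im}w\,\operatorname{Im}\frac bw=|b|\sin\chi\sin(\theta-\chi)\le|b|\sin^2\frac\theta2=\kappa.$$
Hence (10) is at most $|a|(\kappa-\sigma(X))/\cos\theta\le-|a|(\kappa_1-\kappa)$.

Suppose next that $\sigma(X)<\kappa_1$. By (6), no $t_j$ equals $t_+$, so we may assume that $t_1=t_-$. By (6) again, $\sin^2\varphi_j<\sin^2\theta$ for $j\ge2$. Thus all the $\varphi_j$ lie in $(\theta-\pi/2,\theta]$. By (9), $w$ is a nonnegative combination of $1$ and the $x_j$, so $\chi$ lies in the same interval. Therefore
$$\operatorname{Im}(b/w)=|b/w|\sin(\chi-\theta)\le0.$$
Take $E=|t_-|\,y_1y_1^*$ and $Y=X+\tau E$. This replaces $t_1$ by $0$, so $Y\in W$. Then (10) is at most $|a||t_-|\sin\varphi(t_-)/|1+\tau t_-|$, a negative constant. ∎

The diameter of $W$ in operator norm is at most $C/m$. If $\eta$ is small enough in terms of $a$ and $m$, then (8) shows that the points $X$ and $Y$ of Lemma 5 satisfy
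$$\operatorname{Re}\,(d\Phi_u)_X(Y-X)<0,\qquad0\le u\le1.\tag{11}$$

### 5.3. The critical point

**Lemma 6.** *If $m$ is small enough in terms of $a$, and $\eta$ is small enough in terms of $a$ and $m$, then $\Phi_1$ has exactly one critical point in $W$. This point is interior and nondegenerate.*

*Proof.* Let $X\in W$ be critical for some $\Phi_u$. By (11), no $t_j$ equals $t_\pm$. Assume that $|b|\eta/\rho\le\frac12$. Differentiating in the direction $\xi\xi^*$, for a unit vector $\xi$, gives
$$\Big|\,\xi^*X^{-1}\xi+u\int|h^*\xi|^2\frac bw\,d\mu-1\Big|\le\frac12.\tag{12}$$
Put $\lambda=\xi^*H^{-1}\xi$. The angles $\varphi_j$ lie in a fixed compact subinterval of $(-\pi/2,\pi/2)$, so (9) gives $\operatorname{Re}\xi^*X^{-1}\xi\ge c\lambda$. By (7), $\operatorname{Re}(b/w)\ge0$. Thus (12) implies that $\lambda\le C$.

In the other direction, $|\xi^*X^{-1}\xi|\le C\lambda$ by (9), and $|h^*\xi|^2\le\lambda\,h^*Hh\le\lambda|w|/\cos\theta$ by (7). Thus (12) also implies that $\lambda\ge c$. For small $m$ it follows that $H\notin\partial\Gamma$. Hence no $\Phi_u$ has a critical point on $\partial W$.

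We now use Rouché's principle in several variables [1, Chapter I]. Suppose that a continuous family of holomorphic maps into $\mathbb C^N$, defined near the closure of a bounded domain in $\mathbb C^N$, has no zeros on the boundary. Then the number of zeros inside, counted with multiplicity, is finite and constant. Multiplicities are positive, and equal one exactly when the Jacobian is nonzero.

Apply this to the gradients of the $\Phi_u$. The gradient of $\Phi_0$ is $a(X^{-1}-I)$, whose only zero is the simple zero $X=I$. ∎

### 5.4. The integral

For $H>0$, the quantity $\omega(H)$ is the sum of the nonnegative terms $\lambda-1-\log\lambda$ over the eigenvalues of $H$. Define
$$V(m)=\sup\{\log(1+\|H\|)-\tfrac12\omega(H)\operatorname{Re}a\},$$
where $H$ ranges over positive definite matrices of all orders with an eigenvalue outside $(m,1/m)$. Half of the negative term bounds the logarithm up to a constant, and the other half diverges uniformly as $m\to0$. Hence $V(m)\to-\infty$.

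**Lemma 7.** *Put $\ell_0=\log\cos\theta-3$. Let $m$ be small enough in terms of $a$, and $\eta$ small enough in terms of $a$ and $m$. Then, for all $d$, $\mu$, and $R$ as above, and all holomorphic $f_n\to\Phi_1$ locally uniformly on $U$,*
$$\lim_{n\to\infty}\frac1n\log\Big|\int_\Gamma e^{nf_n(X)}\,dX\Big|>\ell_0.$$

*Proof.* By (7) and (9), on $W$ the function $g=\operatorname{Re}\Phi_1$ is
$$g(X)=-\omega(H)\operatorname{Re}a+\sum_j\psi(t_j)+\int\log|w|\,d\mu+\operatorname{Re}R,$$
where $\psi(t)=\operatorname{Re}(a\log(1+\tau t))$. We have $\psi(0)=0$ and $\psi'(t)=|a|\sin\varphi(t)/|1+\tau t|$. Hence $0\le\psi(t)\le C\sin^2\varphi(t)$ on $[t_-,t_+]$.

If $H=I$, then $|w|\ge\cos\theta$ by (7), so $g>\ell_0+1$. If $H\in\partial\Gamma$ and $\sigma(X)\le1$, the bound $|w|\le C(1+\|H\|)$ gives $g\le C+V(m)$. This is less than $\ell_0$ when $m$ is small.

Choose $\ell\in[\ell_0,\ell_0+1]$ different from the value of $g$ at the critical point. We check the hypotheses of Lemma 4, with $N=d^2$. Condition (a) follows from Lemma 6. A point of $\partial W$ with $g\ge\ell$ has either $\sigma(X)>1$ or some $t_j=t_\pm$, so (b) follows from (11).

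For (c), note that $\sigma=0$ on $\Gamma$, so $\partial\Gamma\subset W_\ell$. The projection $X\mapsto H$ maps the pair $(W,W_\ell)$ into $(\Gamma,\Gamma\setminus\{I\})$ and is the identity on $\Gamma$. It therefore sends the class of $\Gamma$ to a generator of $H_N(\Gamma,\Gamma\setminus\{I\})\cong\mathbb Z$, so that class is nonzero.

Lebesgue measure on Hermitian matrices is a nonzero constant multiple of the restriction of the holomorphic volume form. Lemma 4 now gives the result. ∎

## 6. Roots in the right half-plane

**Theorem 2.** *For every $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$, every $\alpha\in\mathcal Z_n$ with $\operatorname{Re}\alpha\ge\varepsilon n$ is within $\varepsilon n$ of $n\mathcal K$.*

*Proof.* Suppose not. By Lemma 1, along a subsequence there are correlation matrices $A_n$ of order $n$ and roots $\alpha_n$ such that $\alpha_n/n\to a\notin\mathcal K$, with $\operatorname{Re}a>0$. Since the polynomials are real, we may assume that $\operatorname{Im}a\ge0$. We use the notation of Section 5.

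The constants are chosen in the following order. First take $m$ small enough for Lemma 7 and for
$$\log(2e(1+|b|))+V(m)<\ell_0.\tag{13}$$
Then take $\eta$ as in Lemma 7. Next take $\Lambda\ge\max(1+|b|,1/\rho)$ such that $\|X\|\le\Lambda$ on $U$. None of these choices depends on $d$. Finally take $\delta>0$ with $32\Lambda^4\delta\le\eta$, and let $d=\lceil\delta^{-2}\rceil$.

Decompose $A_n$ as in Section 3.2. Let $Q_n$ be the resulting polynomial, and $\mu_n$ the empirical measure of $h_1,\dots,h_n$. For large $n$, Lemma 2 gives
$$\int_{X>0}Q_n(X)\,e^{-\alpha_n\omega(X)}(\det X)^{-d}\,dX=0.\tag{14}$$
By Lemma 3(ii), on $U$ the integrand equals $e^{nf_n}$, where
$$f_n=-\frac{\alpha_n}{n}\,\omega-\frac dn\log\det X+\int\log w\,d\mu_n+R_n,\qquad|R_n|\le\eta.$$
Pass to a subsequence along which $\mu_n\to\mu$ weakly and, by Montel's theorem, $R_n\to R$ locally uniformly. Then $f_n\to\Phi_1$ locally uniformly on $U$. By Lemma 7, for some $\ell>\ell_0$, the contribution of $\Gamma$ to (14) eventually has modulus at least $e^{n\ell}$.

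For large $n$ we have $\operatorname{Re}\alpha_n\ge\frac12n\operatorname{Re}a+d+1$ and $n/|\alpha_n|\le1+|b|$. By Lemma 3(i) and (13), the modulus of the integrand at a positive definite $X\notin\Gamma$ is then at most
$$e^{n\ell_0}\,e^{-(d+1)\omega(X)}(\det X)^{-d}=e^{n\ell_0}\,e^{(d+1)(d-\operatorname{tr}X)}\det X.$$
The complement of $\Gamma$ therefore contributes $O(e^{n\ell_0})$. The two contributions cannot cancel, which contradicts (14). ∎

**Corollary 1.** *Over Hermitian positive semidefinite matrices $A$ of order $n$ with positive diagonal, the largest real part of a root of $\operatorname{per}_\alpha(A)$ is $(\frac18+o(1))n$. The same holds for the supremum over real positive definite matrices with positive entries.*

*Proof.* The largest real part of a point of $\mathcal K$ is the maximum of $\frac12\cos\theta\,(1-\cos\theta)$, which is $\frac18$. Theorem 2 gives the upper bound. Theorem 1(i), applied to $J_n+3I_n$, gives the lower bound. ∎

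The proof of Theorem 2 uses compactness and gives no rate of convergence. It also needs $\operatorname{Re}a>0$, both for (2) and for the construction of $W$. We expect that $\mathcal K$ contains the limit points in the closed left half-plane as well, but we have not proved this.
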